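\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\erk}{\hfill\ensuremath{\Diamond}}
\newcommand{\cd}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\doa}{\textnormal{do}(a)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}

\title{Causal Effects from the Fluctuations of Equilibrium Systems\\ with Arbitrary Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

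\begin{document}
\maketitle

\begin{abstract}
Causal models for equilibrium systems define interventions through a Gibbs sampler, but take only a snapshot of the sampler as data, and so must restrict confounding. We show that recording the fluctuations of the system removes this need. If a treatment with at least three values receives Gibbs updates at random times, then the law of the treatment and outcome paths determines every interventional distribution. The hidden variables may be of any number, move at any speed, and respond to the treatment. This follows from a necessary and sufficient condition on how the treatment is updated: no two of its possible mechanisms may be Doob transforms of each other. For the random-scan sampler, we show that the minimax rate is polynomial and find its exponent up to an absolute constant. For binary treatments identification fails, but at equilibrium we bound the bias of a simple estimator by recorded quantities, and bound its total over all time scales using overlap alone.
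\end{abstract}

\section{Introduction}

The main obstacle to learning causal effects from observational data is unmeasured confounding. It is usually handled by assumptions on where the hidden variables can act, and these assumptions are often expressed by a graph.

For systems at equilibrium, \citet{LR} interpret each chain component of a chain graph as a Gibbs sampler, and an intervention as holding some nodes fixed while the others continue to be updated. \citet{TSS} extend this interpretation to confounded systems using anterial graphs, and select adjustment sets from the resulting graph. \citet{SS} give a complete identification algorithm for chain graphs whose hidden variables neither lie in nor point into a non-trivial chain component. In each of these works, the sampler gives meaning to an intervention, while the data are snapshots of its equilibrium.

A system at equilibrium keeps moving, and we ask what can be learnt from recording this motion. At first sight the problem only becomes harder, since hidden variables may now change over time, react to the treatment, and carry its effect to the outcome. We show instead that the Gibbs update already postulated by these models is an identifying assumption. When the treatment has at least three values and is updated at random times, all of its effects are identified, with no knowledge of the graph and no adjustment set. We obtain this from a complete answer to a more general question: which ways of updating a treatment make hidden confounding harmless?

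Earlier approaches to longitudinal data constrain the hidden variables. Graphical and martingale methods exclude particular confounding paths \citep{Roy,BM}. Methods based on repeated spells or panels take the hidden heterogeneity to be fixed, or distributed in the same way, over time \citep{Hon,AvdB,CFHN}. Proximal and latent state methods allow it to evolve, but need rank or completeness conditions, under which the recorded variables are as rich as the hidden ones \citep{HS,MGT,TSM,YMST}. In the absence of such conditions one obtains bounds \citep{Tan,AF}. Our condition concerns only the transition rates of the treatment. In physics, the fluctuation--dissipation theorem recovers the response to an infinitesimal force from equilibrium correlations \citep{Kubo,BCV}, while higher orders require further knowledge of the kinetics \citep{BKLM}. The interventions considered here are not small.

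We also describe the limits of our approach. Estimation is possible at a polynomial rate that does not depend on the hidden system, but the exponent necessarily deteriorates with poor overlap. For a binary treatment, two Gibbs samplers can produce the same recordings and different effects. In that case reversibility still helps: deleting the untreated periods from a recording imitates a sustained intervention, with an error that can be bounded from the data.

The paper is organised as follows. Section \ref{sec:bg} gives the background, Section \ref{sec:id} gives the model and the identification criterion, Section \ref{sec:est} treats estimation, and Section \ref{sec:bin} treats binary treatments. Proofs are collected in the appendix.

\section{Background}\label{sec:bg}

\subsection{Gibbs Samplers and Interventions}

Let $\mu$ be the joint law of variables $X_V$, indexed by a finite set of nodes $V$ and taking values in standard Borel spaces. We write $\mu(f)$ for the integral of $f$, and $G_if$ for the conditional expectation of $f$ given $X_{V\backslash i}$. In a \emph{Gibbs sampler}, each node $i$ has a Poisson clock of rate $\lambda_i\geq0$, and at each ring it is redrawn from its conditional law given the other nodes. The generator is
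\begin{align}\label{eq:gibbs}
L=\sum_{i\in V}\lambda_i(G_i-I),
\end{align}
and it is self-adjoint on $L^2(\mu)$. Nodes with $\lambda_i=0$ are \emph{frozen}. They represent the parents of a chain component, or confounders that are fixed in time.

To intervene on a treatment set $C\subseteq V$, we set $X_C=a$ and stop the clocks in $C$. If $\mu$ is positive on a finite space, then the moving nodes converge to their conditional law given $X_C=a$ and the frozen nodes. This is the intervention formula of \citet{LR}. \citet{TSS} update the nodes in a fixed cyclic order, which gives the same equilibria before and after the intervention. Random clocks are essential for our results.

\subsection{Doob Transforms}

Let $\cA$ be a finite set of treatment values, and let $\mathsf M$ be a set of ordered pairs of distinct values, called \emph{moves}. We assume that every value can be reached from every other by moves. A \emph{mechanism} is a vector $q\in(0,\infty)^{\mathsf M}$, where $q_{ab}$ is the rate of moving from $a$ to $b$. We put $q_{ab}=0$ when $(a,b)$ is not a move.

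\begin{definition}[Doob equivalence]
Mechanisms $q$ and $\tilde q$ are \emph{Doob equivalent} if there is $g\in(0,\infty)^{\cA}$ such that $\tilde q_{ab}=q_{ab}\,g_b/g_a$ for every move $(a,b)$.
\end{definition}

The rates of a Markov chain change in this way when it is conditioned on a future event. For a walk $\gamma=\langle a_0,\ldots,a_n\rangle$ along moves, let $\pi_\gamma(q)=q_{a_0a_1}\cdots q_{a_{n-1}a_n}$. The walk is \emph{closed at} $a$ if $a_0=a_n=a$. The following fact is classical; see \citet{ES}.

\begin{lemma}[Products around closed walks]\label{lem:walk}
Fix $a\in\cA$. Mechanisms $q$ and $\tilde q$ are Doob equivalent if and only if $\pi_\gamma(q)=\pi_\gamma(\tilde q)$ for every walk $\gamma$ closed at $a$.
\end{lemma}

\section{Asynchronous Systems with Confounding}\label{sec:id}

We write $A_t$ for the treatment at time $t$, and $W_t$ for the state of everything else, including the outcomes, the mediators and the confounders. The state $W_t$ lies in a measurable space $\cW$. Let $\cB$ be a uniformly closed algebra of bounded measurable functions on $\cW$ that contains the constants. On a first reading, one may take $\cW$ to be finite and $\cB$ to contain all functions.

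\begin{definition}[Asynchronous system]\label{def:sys}
An asynchronous system consists of the following.
\begin{enumerate}
\item For each $a\in\cA$, the generator $L_a$ of a semigroup of Markov kernels on $\cW$ that acts strongly continuously on $\cB$.
\item For each move $(a,b)$, a rate $q_{ab}\in\cB$ with $\inf_wq_{ab}(w)>0$.
\item An outcome map $y\in\cB^d$, and an initial law $\mu$ on $\cA\times\cW$.
\end{enumerate}
The process $(A_t,W_t)$ starts from $\mu$ and has generator
\begin{align}\label{eq:gen}
Lf(a,w)=\big(L_af(a,\cdot)\big)(w)+\sum_{b\neq a}q_{ab}(w)\big(f(b,w)-f(a,w)\big).
\end{align}
With $Y_t=y(W_t)$, the \emph{recorded law} is the law of $(A_t,Y_t)_{t\geq0}$.
\end{definition}

Laws of processes are understood as finite-dimensional distributions. The definition covers jump processes with bounded rates on any space, and Feller processes on compact spaces.

The dependence of $q$ on $w$ is the confounding. The dependence of $L_a$ on $a$ allows every hidden variable to respond to the treatment. Neither dependence is restricted, and neither $\cW$ nor the $L_a$ are known to the analyst. The substantive assumptions are overlap, in Item 2, and that $W$ does not jump at the same instant as $A$.

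\begin{definition}[Intervention]
An intervention is given by a map $\iota:\cA\to\cA$ and continuous functions $F_{ab}\geq0$, for $a\neq b$. It replaces $A_0$ by $\iota(A_0)$, and replaces $q_{ab}(w)$ in \eqref{eq:gen} by $F_{ab}(q(w),y(w))$. The state $W_0$ and the generators $L_a$ are unchanged.
\end{definition}

Taking $\iota\equiv a$ and $F\equiv0$ gives the sustained intervention $\doa$, whose outcome we denote by $Y_t^{\doa}$. Other choices hold only some coordinates of $A$ fixed, or assign the treatment according to the current outcome.

Let $\cK$ be the closure of $\{q(w):w\in\cW\}$. It is a compact set of mechanisms.

\begin{definition}[Rigidity]
A set of mechanisms is \emph{rigid} if no two distinct members are Doob equivalent. A system is rigid if its set $\cK$ is rigid.
\end{definition}

\begin{theorem}[Identification under arbitrary confounding]\label{thm:main}
Consider two rigid systems with the same treatment values and moves. If they have the same recorded law, then the law of $(A_t,Y_t,q(W_t))_{t\geq0}$ is the same in both systems, without intervention and under every intervention.
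\end{theorem}

The two systems may have different hidden spaces and different sets $\cK$. Thus the analyst does not need to know the form of the mechanism, only that it is rigid. The theorem also identifies the joint law of the data and the hidden propensity process $q(W_t)$. Rigidity cannot be weakened, since a single equivalent pair is enough to hide whether the treatment has any effect.

\begin{theorem}[Necessity of rigidity]\label{thm:conv}
Let $q\neq\tilde q$ be Doob equivalent. There are two irreducible stationary systems, with $|\cW|=8$, a binary outcome and $\cK=\{q,\tilde q\}$, that have the same recorded law and the following properties. In the first, no intervention changes the law of $Y$. In the second, $\doa$ changes $\E Y_t$ for some $a$ and $t$.

Consequently, given any set $\mathcal Q$ of mechanisms, causal effects are identified among all systems with $\cK\subseteq\mathcal Q$ if and only if $\mathcal Q$ is rigid.
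\end{theorem}

\begin{remark}[Short recordings]
If the generators $L_a$ are bounded, as in \eqref{eq:gibbs}, then finite-dimensional distributions are analytic in the time increments. The law of a recording on any interval $[0,\varepsilon]$ then determines the recorded law. For a rigid system it therefore determines the effects at every horizon, including the equilibrium reached after an intervention. \erk
\end{remark}

\subsection{Interpreting rigidity}

Occasionally the treatment runs around a closed walk $\gamma$ so quickly that the rest of the system has no time to change. Such a burst has no consequences, and its frequency is proportional to $\pi_\gamma(q(W_t))$. Bursts thus act as measurements of the hidden state that do not disturb it. By Lemma \ref{lem:walk}, what they measure is the mechanism up to Doob equivalence. In a rigid system this is the whole mechanism, and knowing the mechanism suffices to reweight the recorded law.

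The remaining ambiguity has a causal meaning. Given the value of a hidden variable that will later respond to the treatment, the treatment moves according to a Doob transform. A hidden effect of the treatment can therefore resemble a hidden cause. Theorems \ref{thm:main} and \ref{thm:conv} say that this is the only obstruction.

\subsection{Examples}

\begin{example}[Gibbs updates]\label{ex:gibbs}
Let $A=X_C$, where each node of $C$ has finitely many values, and at least two. A move changes one node. We say that the treatment has \emph{Gibbs updates} if the rate at which a node moves to a new value does not depend on its old value. The rate may depend in any way on the other nodes of $C$ and on $W$, so that even the clocks may be confounded.

If distinct $a,b,c\in\cA$ differ only at one and the same node, then $q_{bc}=q_{ac}$, and hence
\begin{align}\label{eq:tri}
q_{ab}=\frac{q_{ab}\,q_{bc}\,q_{ca}}{q_{ac}\,q_{ca}}.
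\end{align}
The right side is a ratio of products around closed walks. Thus the system is rigid when every node has at least three values. If instead some node is binary, give it two unequal constant rates. Exchanging these rates is a Doob transform.
\end{example}

Theorems \ref{thm:main} and \ref{thm:conv} now give the following.

\begin{corollary}[Three values suffice]\label{cor:three}
Among asynchronous systems whose treatment has Gibbs updates, all interventional distributions are identified if and only if every treatment node has at least three values.
\end{corollary}

No condition is placed on the graph. In particular, it need not be anterial, and hidden nodes may lie inside the chain component of the treatment.

\begin{example}[Contagion with hidden homophily]
Let $A\in\{-1,1\}^C$ describe the behaviour of the members of a network. At a constant unknown rate $\lambda_i>0$, member $i$ chooses the value $\pm1$ with probability proportional to
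\begin{align*}
\exp\big(\pm(u_i(W)+h_i(A))\big),\qquad h_i(A)=\sum_{j\neq i}\beta_{ij}A_j .
\end{align*}
The constants $\beta_{ij}$ and the fields $u_i\in\cB$ are unknown. The fields may be dependent across members, change over time, and react to past behaviour. Suppose that each row of $\beta$ is non-zero.

The product of the two rates of member $i$ is $\lambda_i^2/(4\cosh^2(u_i+h_i))$. Within one system, the Doob class thus determines $|u_i+h|$ for two different values of $h$, and hence determines $u_i$. So each such system is rigid. Since $\beta$ is a function of the mechanism, Theorem \ref{thm:main} identifies $\beta$ and all interventions within this model. For observations in discrete waves, contagion and latent homophily are in general confounded \citep{ST}.
\end{example}

\begin{example}[Metropolis updates]
Let $q_{ab}=\min(1,e^{u_b-u_a})$ for all $a\neq b$, where the vector $u$ is hidden and unrestricted. The mechanisms given by $-u$ and $u$ are Doob equivalent, with $g=e^{u}$. Thus effects are not identified, for any number of treatment values. Gibbs and Metropolis updates share their equilibria, but differ in what their fluctuations reveal.
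\end{example}

Corollary \ref{cor:three} is stable when the new value depends slightly on the old one. The bound below involves the size of this dependence, and not the strength of the confounding.

\begin{proposition}[Approximate Gibbs updates]\label{prop:rob}
Let $|\cA|\geq3$ and let every pair of distinct values be a move. Suppose that two systems have the same recorded law, and that both satisfy $|\log(q_{bc}/q_{ac})|\leq\Gamma$ for all distinct $a,b,c$, and $\sum_bq_{ab}\leq\Lambda$ for all $a$. Then their laws of $(Y_s^{\doa})_{s\leq t}$ are each at most
$\exp\big(2\Gamma+2\Lambda t(e^\Gamma-1)\big)$
times the other.
\end{proposition}

\section{Estimation from Finitely Many Recordings}\label{sec:est}

Since identification uses bursts, which are rare, it is natural to ask how much data it requires. We answer this for the discrete-time random-scan sampler.

\begin{definition}[Random-scan system]
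Let $|\cA|=k$. At each step, with probability $\alpha$ the treatment is redrawn from probabilities $(p_b(W))_{b\in\cA}$ and $W$ stays fixed. Otherwise, $A$ stays fixed and $W$ moves according to a Markov kernel $T_A$. Let $\mathcal S(\alpha,\delta)$ be the class of all such stationary systems, on any measurable space $\cW$, with $p_b\geq\delta$ for all $b$ and with $Y=y(W)\in[0,1]$.
\end{definition}

The analyst knows $\alpha$ and $\delta$, and sees $(A,Y)$ after every step, but does not see which type of step was taken. Under $\doa$, the treatment is set to $a$ at time zero and its steps are idle. Let $\theta_t=\E Y_t^{\doa}$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Fix $k\geq3$, $t\geq1$, $0<\alpha\leq1/2$ and $0<\delta\leq1/(2k)$, and let
\begin{align*}
\kappa=\frac{\sqrt\delta}{\log(1/\alpha)} .
\end{align*}
Consider estimators $\hat\theta$ based on $n$ independent recordings of $l$ steps each, where $\log n\leq l\leq n$. For all sufficiently large $n$,
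\begin{align*}
n^{-9\kappa}\;\leq\;\inf_{\hat\theta}\sup_{\mathcal S(\alpha,\delta)}\E|\hat\theta-\theta_t|\;\leq\;n^{-\kappa/20}.
\end{align*}
\end{theorem}

The upper bound is attained by averaging an explicit function of the first $O(\log n)$ steps of each recording. No model for the hidden variables is fitted. The lower bound shows that the usual $n^{-1/2}$ rate is unattainable when overlap is poor or the treatment is seldom updated.

\section{Binary Treatments at Equilibrium}\label{sec:bin}

The systems in Theorem \ref{thm:conv} need not be reversible. One may hope that two treatment values suffice when the whole system is a Gibbs sampler at equilibrium. They do not.

\begin{theorem}[Two values do not suffice at equilibrium]\label{thm:bin}
There are two finite stationary Gibbs samplers \eqref{eq:gibbs} with the same equilibrium $\mu$, a binary treatment node whose conditional probabilities lie in $[1/4,3/4]$, and a binary outcome that is a function of the other nodes, such that the recorded laws agree but the functions $t\mapsto\E Y_t^{\doa}$ differ for some $a$.
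\end{theorem}

Nevertheless, equilibrium limits how much harm confounding can do. Consider any stationary Gibbs sampler \eqref{eq:gibbs}, in which $A$ is a single node, $W$ consists of the other nodes, and $Y=y(W)\in[0,1]$. Choose the unit of time so that the clock of $A$ has rate one. The other clocks are arbitrary, and some may be frozen. We define the effect at \emph{horizon} $h>0$ by
\begin{align*}
\theta(h)=\E Y_\tau^{\doa},
\end{align*}
where $\tau$ is an independent exponential time with mean $h$. Algorithm \ref{alg:splice} imitates this experiment by joining together the periods during which the treatment happens to equal $a$.

\begin{algorithm}[h]
\caption{Splicing a recording}\label{alg:splice}
\textbf{Input:} recording $(A_t,Y_t)_{t\geq0}$, treatment value $a$, horizon $h$.

\textbf{Output:} time $T$ and outcome $Y_T$.
\begin{enumerate}
\item Draw an independent exponential time $\tau$ with mean $h$.
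\item Let $T=\inf\{t:\int_0^t\one\{A_s=a\}\,ds>\tau\}$.
\item Return $T$ and $Y_T$.
\end{enumerate}
\end{algorithm}

The following quantities are determined by the recorded law:
\begin{align*}
\check\theta(h)=\E Y_T,\qquad
S_A(h)=-h\frac{d}{dh}\frac{\E T}{h},\qquad
S_Y(h)=-h\frac{d}{dh}\E\big[\one\{A_0=a\}Y_0Y_T\big].
\end{align*}
The last two measure how much the treatment and the outcome fluctuate on the time scale $h$.

\begin{theorem}[Bias of Algorithm \ref{alg:splice}]\label{thm:splice}
Suppose that $\mu(A=a\cd W)\geq\delta>0$. Then $S_A$ and $S_Y$ are non-negative, and for every $h>0$,
\begin{align}\label{eq:point}
|\theta(h)-\check\theta(h)|\leq\frac2\delta\sqrt{S_A(h)S_Y(h)}.
\end{align}
Furthermore,
\begin{align}\label{eq:total}
\int_1^\infty|\theta(h)-\check\theta(h)|\,\frac{dh}{h}
\;\leq\;\frac2\delta\int_1^\infty\sqrt{S_A(h)S_Y(h)}\,\frac{dh}h
\;\leq\;\sqrt2\,\delta^{-3/2}.
\end{align}
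The equilibrium effect $\lim_{h\to\infty}\theta(h)$ exists and equals $\lim_{h\to\infty}\check\theta(h)$.
\end{theorem}

Inequality \eqref{eq:point} gives an interval for the effect that needs no sensitivity parameter other than overlap. By \eqref{eq:total}, the horizons $h\geq1$ at which its half-width exceeds $\varepsilon$ form a set of logarithmic measure at most $\sqrt2\,\delta^{-3/2}/\varepsilon$. This does not depend on the number of hidden nodes, on their speeds, or on the mixing time.

\begin{remark}
Equilibrium cannot be replaced by stationarity here. Suppose that a finite irreducible chain drives both $A$ and $Y$ without feedback, and that $A$ has no effect. Then $\theta(h)=\E Y_0$, whereas $\check\theta(h)$ tends to $\E[Y_0\cd A_0=a]$. \erk
\end{remark}

\section{Conclusion and Future Work}

We have characterised when the recorded motion of an asynchronous system identifies causal effects under arbitrary hidden confounding (Theorems \ref{thm:main} and \ref{thm:conv}). The Gibbs updates that underlie causal chain graphs and structural equilibrium models meet the criterion exactly when each treatment node has at least three values (Corollary \ref{cor:three}). This threshold persists when the entire system is at equilibrium (Theorem \ref{thm:bin}).

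These results have a cost. They require that every change of treatment is recorded, and that the treatment never jumps together with a hidden variable. The worst-case rate in Theorem \ref{thm:rate} is slow, and it would be useful to find estimators that adapt to mild confounding. We do not know what is identified from recordings made on a coarse time grid.

We do not claim that the interval in Theorem \ref{thm:splice} is sharp, and the exact identified set for non-rigid systems remains open. Another direction is to combine rigidity with a known graph on the hidden variables, which may identify further effects of binary treatments.

\appendix
\section{Appendix and Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
The factors $g_c/g_b$ cancel around a closed walk. Conversely, suppose that the products agree on walks closed at $a$. By appending a fixed walk from $b$ back to $a$, we see that $\pi_\gamma(\tilde q)/\pi_\gamma(q)$ has the same value for all walks $\gamma$ from $a$ to $b$. Call this value $g_b$. Appending a move $(b,c)$ gives $g_c=g_b\,\tilde q_{bc}/q_{bc}$.
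\end{proof}

We will use two standard facts \citep[Chapter III]{EN}. If $M$ generates a strongly continuous contraction semigroup and $U$ is bounded, then $M+U$ generates a strongly continuous semigroup, and in the strong operator topology,
\begin{align}
e^{t(M+U)}&=e^{tM}+\int_0^te^{sM}Ue^{(t-s)(M+U)}\,ds,\label{eq:duh}\\
e^{t(M+U)}&=\lim_{n\to\infty}\big(e^{tM/n}e^{tU/n}\big)^n.\label{eq:trot}
\end{align}

Our operators act on $\cB^{\cA}$ with the supremum norm, and we identify a function with multiplication by that function. Let $P_t=e^{tL}$, and define
\begin{align*}
Z_{ab}f(c,w)=\one\{c=a\}f(b,w),\qquad \Pi_a=Z_{aa},\qquad J_{ab}=q_{ab}Z_{ab},\qquad J=\sum_{a\neq b}J_{ab}.
\end{align*}
Note that $Z_{ab}Z_{bc}=Z_{ac}$. The operator $Z_{ab}$ changes the treatment by force, and our aim is to construct it from recorded quantities.

Fix two systems with the same recorded law, and mark objects of the second with a prime. We consider pairs $(B,B')$ of bounded operators, one for each system, with componentwise operations. A pair is \emph{matched} if $\mu(B1)=\mu'(B'1)$. If an algebra consists of matched pairs, then its strong closure is again an algebra of matched pairs. Indeed, multiplication is separately strongly continuous, and being matched is a strongly closed condition. We say that an expression \emph{belongs to} an algebra of pairs if the pair formed by its versions in the two systems does.

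A \emph{word} is a product of operators $P_t$ and functions $g(a,y(w))$, with $g$ continuous and non-negative. Since the recorded laws agree, every word is matched. Let $\fA$ be the strong closure of the span of the words. It is an algebra of matched pairs.

Let $\mathcal C$ be the set of continuous functions on $\cK\cup\cK'$ that take equal values at Doob equivalent mechanisms. The next lemma does not assume rigidity.

\begin{lemma}\label{lem:vis}
Each $J_{ab}$ belongs to $\fA$, and so does $\phi(q)$ for every $\phi\in\mathcal C$.
\end{lemma}

\begin{proof}
The semigroup generated by $M=L-J$ commutes with every $\Pi_a$. For $a\neq b$, \eqref{eq:duh} thus gives
\begin{align*}
\frac1t\Pi_aP_t\Pi_b=\frac1t\int_0^t\Pi_ae^{sM}JP_{t-s}\Pi_b\,ds .
\end{align*}
As $t\downarrow0$, this converges strongly to $\Pi_aJ\Pi_b=J_{ab}$, which therefore belongs to $\fA$.

Multiplying these operators along a walk $\gamma$ closed at $a$ gives $\Pi_a\pi_\gamma(q)$. By Lemma \ref{lem:walk} and the Stone--Weierstrass theorem, polynomials in these functions $\pi_\gamma$ are uniformly dense in $\mathcal C$. Hence $\Pi_a\phi(q)$ belongs to $\fA$, and we sum over $a$.
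\end{proof}

The two systems might select different mechanisms from the same Doob class. We next show that this has no consequences.

\begin{lemma}\label{lem:lift}
If both systems are rigid, then there is a strongly closed algebra of matched pairs $\fA^*\supseteq\fA$ to which $\Pi_aq_{ab}$ belongs for every move $(a,b)$.
\end{lemma}

\begin{proof}
Let $\mathfrak N$ be the space of bounded operators $N$ of the second system such that $\mu'(B'Nf)=0$ for all $(B,B')\in\fA$ and all $f$. It is closed under left multiplication by such $B'$, and under right multiplication by any bounded operator. Also, $\mu'(N1)=0$ for $N\in\mathfrak N$. Therefore
\begin{align*}
\{(B,B'+N):(B,B')\in\fA,\ N\in\mathfrak N\}
\end{align*}
is an algebra of matched pairs. Let $\fA^*$ be its strong closure.

Fix a move $(a,b)$. The map sending a mechanism to the sequence of its products around walks closed at $a$ is continuous. By rigidity and Lemma \ref{lem:walk}, it is injective on the compact set $\cK$, so it has a continuous inverse on its image. The Tietze extension theorem then gives $\rho\in\mathcal C$ with $\rho(q)=q_{ab}$ for all $q\in\cK$. Likewise, there is $\rho'\in\mathcal C$ with the same property on $\cK'$. Put $\chi=\rho-\rho'$.

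We have $J_{ab}1=\Pi_a\rho(q)1$ and $J'_{ab}1=\Pi_a\rho'(q')1$. For $(B,B')\in\fA$, two applications of Lemma \ref{lem:vis} give
\begin{align*}
\mu'\big(B'\Pi_a(\chi\rho')(q')1\big)
&=\mu'\big(B'\chi(q')J'_{ab}1\big)=\mu\big(B\chi(q)J_{ab}1\big)\\
&=\mu\big(B\Pi_a(\chi\rho)(q)1\big)=\mu'\big(B'\Pi_a(\chi\rho)(q')1\big).
\end{align*}
Thus $\mu'(B'\Pi_a\chi(q')^21)=0$. If $B'$ is a word, then $f\mapsto\mu'(B'f)$ is a positive functional, and the Cauchy--Schwarz inequality gives $\mu'(B'\Pi_a\chi(q')f)=0$ for all $f$. This extends to $\fA$ by linearity and strong limits, so that $\Pi_a\chi(q')\in\mathfrak N$. Finally,
\[
(\Pi_aq_{ab},\Pi_aq'_{ab})=\big(\Pi_a\rho(q),\ \Pi_a\rho(q')-\Pi_a\chi(q')\big)\in\fA^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a move $(a,b)$, approximate $1/x$ uniformly by polynomials on a compact interval in $(0,\infty)$ containing the ranges of $q_{ab}$ and $q'_{ab}$. By Lemma \ref{lem:lift}, $\Pi_a/q_{ab}$ belongs to $\fA^*$, and hence so does $Z_{ab}=(\Pi_a/q_{ab})J_{ab}$. Multiplying along walks, we obtain $Z_{ab}$ for all $a$ and $b$.

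It follows that $q_{ab}=\sum_cZ_{ca}(\Pi_aq_{ab})Z_{ac}$ belongs to $\fA^*$. By polynomial approximation, so does every continuous function of $(a,y,q)$.

Given an intervention, the operators
\begin{align*}
R=\sum_aZ_{a\,\iota(a)}\qquad\text{and}\qquad U=\sum_{a\neq b}\big(F_{ab}(q,y)-q_{ab}\big)(Z_{ab}-\Pi_a)
\end{align*}
therefore belong to $\fA^*$. The intervened generator is $L+U$, and its semigroup belongs to $\fA^*$ by \eqref{eq:trot}. For continuous functions $g_0,\ldots,g_n$ of $(a,y,q)$, we conclude that
\begin{align}\label{eq:fdd}
\mu\big(R\,g_0\,e^{t_1(L+U)}g_1\cdots e^{t_n(L+U)}g_n1\big)
\end{align}
is the same in both systems. These numbers determine the law of the intervened process $(A_t,Y_t,q(W_t))$. Taking $R=I$ and $U=0$ covers the case without intervention.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rob}]
For each ordered pair of distinct values, choose a third value, and define $\hat q$ by the right side of \eqref{eq:tri}. Each coordinate of $\hat q$ is a function in $\mathcal C$ of the mechanism, and is within a factor $e^{\Gamma}$ of the corresponding coordinate of $q$. By Lemma \ref{lem:vis}, the operators
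\begin{align*}
\hat R=\Pi_a+\sum_{b\neq a}\hat q_{ba}^{-1}J_{ba}\qquad\text{and}\qquad\hat U=-J+\Pi_a\sum_{b\neq a}\hat q_{ab}
\end{align*}
belong to $\fA$. Thus \eqref{eq:fdd}, with $\hat R$ and $\hat U$ in place of $R$ and $U$, and with non-negative continuous functions $g_i$ of $y$, has the same value in both systems.

Now $\hat R$ is $\sum_bZ_{ba}$ multiplied by a function with values in $[e^{-\Gamma},e^\Gamma]$. The operator $L+\hat U$ does not change the treatment, and on $\{A=a\}$ it equals $L_a$ plus a function bounded in absolute value by $\Lambda(e^\Gamma-1)$. Suppose that $t_1+\cdots+t_n\leq t$. By \eqref{eq:trot} and positivity, the common value is within a factor $\exp(\Gamma+\Lambda t(e^\Gamma-1))$ of the corresponding expectation under $\doa$ in either system. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

Here and in the proof of Theorem \ref{thm:bin}, we preserve the recorded law by a similarity transform. This device is standard for aggregated Markov chains \citep{Kie}. Our task is to preserve the treatment mechanism as well.

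\begin{proof}[Proof of Theorem \ref{thm:conv}]
Write $\tilde q_{bc}=q_{bc}g_c/g_b$, where $g$ is not constant. Let $\cW=\{0,1\}^3$, with coordinates $(s,z,y)$. The treatment uses the mechanism $q$ when $s=0$, and $\tilde q$ when $s=1$. Its rates are thus the functions $Q_{bc}=q_{bc}(g_c/g_b)^s$. Put $Q_b=\sum_{c\neq b}Q_{bc}$.

Let $L_*$ be the generator on $\cW$ in which every transition has rate $1$, except that $(1,1,0)\to(1,1,1)$ and $(1,0,1)\to(1,0,0)$ have rate $2$. The first system has $L_b=L_*$ for every $b$, and starts from its stationary law $\mu$. In this system, the treatment has no effect.

Define an operator on functions on $\cW$ by
\begin{align*}
Nf(s,z,y)=(1-s)\big(f(1,1,y)-f(1,0,y)\big).
\end{align*}
Then $N^2=0$, and $N$ annihilates the functions that do not depend on $z$. It commutes with multiplication by functions of $y$, and our choice of $L_*$ gives $NL_*y=1-s$.

Let $S_b=I+\varepsilon g_bN$, so that $S_b^{-1}=I-\varepsilon g_bN$. Since $NQ_{bc}=q_{bc}(g_c/g_b)N$ and $Q_{bc}N=q_{bc}N$, we have
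\begin{align}\label{eq:inter}
S_bQ_{bc}S_c^{-1}=Q_{bc}.
\end{align}
The second system has the same treatment rates, and has
\begin{align*}
L'_b=S_b(L_*-Q_b)S_b^{-1}+Q_b .
\end{align*}
As $Q_b$ does not depend on $z$, we have $L_b'1=0$. For small $\varepsilon>0$, the off-diagonal entries of $L_b'$ are positive, so it is a generator.

Let $S$ be the block-diagonal operator with blocks $S_b$. By \eqref{eq:inter}, $L'=SLS^{-1}$. Since $L'$ is irreducible and $S1=1$, its stationary law is $\mu'=\mu S^{-1}$. The operator $S$ commutes with functions of $(a,y)$, so it cancels from every word, and the recorded laws agree.

Choose $a$ to maximise $g_a$, and write $\mu_b=\mu(b,\cdot)$. Neither $y$ nor $Q_ay$ depends on $z$, so $L_a'y=S_aL_*y$. In the second system,
\begin{align*}
\frac{d}{dt}\E Y_t^{\doa}\Big|_{t=0}=\sum_b\mu_b(S_b^{-1}S_aL_*y)=\sum_b\mu_b(L_*y)+\varepsilon\sum_b(g_a-g_b)\,\mu_b(1-s).
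\end{align*}
The first sum on the right vanishes by stationarity, and the second is positive. Without intervention $\E Y_t$ is constant, so $\doa$ has an effect. The last assertion of the theorem follows by combining this with Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We use polynomial approximation for the upper bound and moment matching for the lower bound, following the general method of \citet{LNS} and \citet{CL}. Both bounds come from the Poisson kernel identity
\begin{align}\label{eq:poisson}
\frac1x=\frac1{\sqrt\eta}\Big(1+2\sum_{j\geq1}\rho^j\cos ju\Big),\qquad
x=\frac{1+\eta}2-\frac{1-\eta}2\cos u,\qquad\rho=\frac{1-\sqrt\eta}{1+\sqrt\eta},
\end{align}
in which $0<\eta<1$, and $x$ ranges over $[\eta,1]$ as $u$ ranges over $[0,\pi]$. Constants $C$ below depend only on $k,t,\alpha,\delta$.

\begin{proof}[Proof of the upper bound]
Let $K_{bc}=\alpha p_c$ for $b\neq c$, and let $K_{bb}=\alpha p_b+(1-\alpha)T_b$. With $\mu_b=\mu(b,\cdot)$, we have
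\begin{align}\label{eq:seq}
\E\big[\one\{A_0=b_0,\ldots,A_j=b_j\}Y_j\big]=\mu_{b_0}\big(K_{b_0b_1}\cdots K_{b_{j-1}b_j}y\big),
\end{align}
while
\begin{align}\label{eq:target}
\theta_t=\sum_b\mu_b\big((K_{aa}+\alpha(1-p_a))^ty\big).
\end{align}
Put $x_c=p_c(1-p_c)$, which lies in $[\delta/2,1]$. Suppose that the sequence in \eqref{eq:seq} visits $c$. Replacing this visit by $c,d,c$, and summing over $d\neq c$, inserts the factor $\alpha^2x_c$ at that position on the right side. The events in this sum are disjoint.

For $b\neq a$, choose $c\notin\{a,b\}$. Since $(1-p_a)(1-p_c)=\sum_{d\neq a,c}p_d+p_ap_c$, we have
\begin{align}\label{eq:pb}
p_b=\frac1{x_ax_c}\Big(\sum_{d\neq a,c}p_bp_cp_dp_a+p_bp_cp_ap_cp_a\Big).
\end{align}
Up to powers of $\alpha$, the terms in the bracket are the products of the $K$'s along the walks $\langle a,b,c,d,a\rangle$ and $\langle a,b,c,a,c,a\rangle$. Each of these walks visits both $a$ and $c$.

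In \eqref{eq:target}, insert $1=\alpha^{-1}K_{ba}\,x_a^{-1}(1-p_a)$ directly after $\mu_b$ for each $b\neq a$. Then write every factor $1-p_a$ as a sum of the expressions \eqref{eq:pb}. This writes $\theta_t$ as a fixed linear combination of right sides of \eqref{eq:seq}, each with at most $r=2t+3$ extra factors of the form $1/x_c$, placed at visits to $c$.

Take $\eta=\delta/2$. In \eqref{eq:poisson}, $\cos u$ is a linear polynomial in $x$ whose coefficients have absolute sum at most $4$. By the Chebyshev recurrence, $\cos ju$ is a polynomial in $x$ of degree $j$ whose coefficients have absolute sum at most $9^j$. Expand each factor $1/x_c$ using \eqref{eq:poisson}, and keep the terms in which the indices $j$ sum to at most $D\geq1$. The $K$'s are contractions in the supremum norm, so the error is at most $CD^r\rho^D$.

The retained terms contain only non-negative powers of the $x_c$, of total degree at most $D$. By the insertion rule above, their sum is the expectation of a known function of the first $2D+C$ steps of a recording. This function is bounded by $CD^r(9/\alpha^2)^D$. Let $\hat\theta$ be its average over the recordings, with
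\begin{align*}
D=\Big\lfloor\frac{\log n}{4\log(9/\alpha^2)}\Big\rfloor .
\end{align*}
For large $n$ we have $2D+C\leq l$, and $\E|\hat\theta-\theta_t|\leq CD^r(\rho^D+n^{-1/4})$. Since $\rho\leq e^{-\sqrt{2\delta}}$ and $\log(9/\alpha^2)\leq6\log(1/\alpha)$, we have $\rho^D\leq Cn^{-\sqrt2\kappa/24}$. The bound follows, as $\sqrt2/24>1/20$ and $\kappa<1$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Now take $\eta=2\delta\leq1/3$ in \eqref{eq:poisson}, and let $m$ be the uniform law on $[0,\pi]$. Let $W=(U,Y)\in[0,\pi]\times\{0,1\}$, and for an integer $D\geq1$ put
\begin{align*}
p_a(u)=\frac{x(u)}2,\qquad p_b(u)=\frac{1-p_a(u)}{k-1}\quad(b\neq a),\qquad\phi(u)=\frac{\delta\cos Du}{p_a(u)}.
\end{align*}
All the probabilities are at least $\delta$, and $|\phi|\leq1$. We have $m(p_a\phi)=0$, and \eqref{eq:poisson} gives $m(\phi)=\sqrt{2\delta}\,\rho^D$.

We define two systems, indexed by a sign. At a step of $W$, the new outcome is Bernoulli with mean $\frac12(1\pm\one\{A=a\}\phi(U))$. After this, $U$ is redrawn with density proportional to $p_A$ with respect to $m$. Both types of step preserve the law $p_b(u)m(du)$ of $(A,U)$. We run the systems in stationarity on two-sided time.

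Under $\doa$, the first step of $W$ uses $U\sim m$, and later steps use $U$ with density proportional to $p_a$. Also $\E Y_0=1/2$. Thus the sign affects the mean of $Y_t^{\doa}$ only if exactly one step of $W$ has occurred, and the two values of $\theta_t$ differ by
\begin{align}\label{eq:gap}
t(1-\alpha)\alpha^{t-1}\sqrt{2\delta}\,\rho^D .
\end{align}

To compare the recorded laws, condition on the types of all steps. Directly after a step of $W$, the variable $U$ depends on the past only through $A$. The probability of a recording therefore factorises over the stretches between consecutive steps of $W$. Consider a stretch with $j$ treatment updates and treatment values $b_0,\ldots,b_j$, together with the outcome drawn at its end. The sign enters only when $b_j=a$, and then only through
\begin{align*}
m(p_{b_0}\cdots p_{b_j}\phi)=\delta\,m(p_{b_0}\cdots p_{b_{j-1}}\cos Du).
\end{align*}
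This vanishes when $j<D$, because each $p_b$ is linear in $\cos u$.

The stretches that matter end at one of the times $1,\ldots,l$, or at the last step of $W$ up to time zero. The probability that one of them has at least $D$ treatment updates is at most $(l+1)\alpha^D$. The total variation distance between the two samples is thus at most $2n^2\alpha^D$, which is at most $1/2$ when $D=\lceil\log(4n^2)/\log(1/\alpha)\rceil$. Every estimator then has risk at least a quarter of \eqref{eq:gap} in one of the systems. Finally, $\log(1/\rho)\leq2\sqrt\eta/(1-\eta)\leq3\sqrt{2\delta}$, so that $\rho^D\geq C^{-1}n^{-6\sqrt2\kappa}$, and $6\sqrt2<9$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bin}}

Let $\Omega=\{-1,1\}^3$, with points $\omega=(s,z,y)$. The treatment takes values $b=\pm1$, and we put $p_b(\omega)=\frac12+\frac{bs}4$. For $S\subseteq\Omega$, let $p_b(S)=\sum_{\omega\in S}p_b(\omega)$.

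We first construct a family of Gibbs samplers. For every $S\subseteq\Omega$ with $|S|\geq2$, introduce a node $\xi_S$ with clock rate $\lambda_S$, whose values are the subsets of $S$ of even size. Fix $\omega_0\in\Omega$. Call $\xi$ \emph{admissible} if the symmetric difference of $\{\omega_0\}$ and all the sets $\xi_S$ is a singleton $\{\omega(\xi)\}$. Let $\mu(b,\xi)$ be proportional to $p_b(\omega(\xi))$ on admissible $\xi$, and zero elsewhere. The treatment has clock rate one, and the outcome is the coordinate $y$ of $\omega(\xi)$.

The sets $\{\xi:\omega(\xi)=\omega\}$ are cosets of one subgroup, so $\omega$ is uniform under $\mu$. If $\omega\in S$, then an update of $\xi_S$ redraws $\omega$ from $p_b$ restricted to $S$. Otherwise, the update does nothing. Hence $(A,\omega)$ is a Markov chain, in which $\omega$ moves to $\omega'$ at rate
\begin{align}\label{eq:cond}
L_b(\omega,\omega')=p_b(\omega')\,c_b(\{\omega,\omega'\}),\qquad c_b(e)=\sum_{S\supseteq e}\frac{\lambda_S}{p_b(S)}.
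\end{align}
Here $e$ ranges over the two-element subsets of $\Omega$. The trace of $L_b$ is $-\sum_ep_b(e)c_b(e)$.

\begin{lemma}\label{lem:onto}
As $\lambda$ ranges over all real vectors, $(c_+,c_-)$ ranges over the hyperplane
\begin{align*}
\sum_ep_+(e)c_+(e)=\sum_ep_-(e)c_-(e).
\end{align*}
\end{lemma}

\begin{proof}
Both sides equal $\sum_S\lambda_S(|S|-1)$, so the image lies in the hyperplane. Consider a linear functional that vanishes on the image. Testing it on sets $S$ of size two shows that it has the form
\begin{align*}
\sum_e\gamma_e\big(p_+(e)c_+(e)-p_-(e)c_-(e)\big).
\end{align*}
It suffices to show that $\gamma$ is constant.

Test on $S=\{i,j,v\}$, where $i$ and $j$ have the same value of $s$, and $v$ has the opposite value. Up to sign, we obtain
\begin{align*}
\Big(\frac67-\frac25\Big)\gamma_{ij}+\Big(\frac47-\frac45\Big)(\gamma_{iv}+\gamma_{jv})=0,\qquad\text{that is,}\qquad2\gamma_{ij}=\gamma_{iv}+\gamma_{jv}.
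\end{align*}
Using a third point $j'$ with the same $s$ as $i$ and $j$, we get $\gamma_{iv}=\gamma_{ij}+\gamma_{ij'}-\gamma_{jj'}$, which does not depend on $v$. By symmetry, it does not depend on $i$ either. So $\gamma$ is constant on pairs with opposite values of $s$, and the displayed relation extends this to all pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bin}]
Give $\mathbb R^\Omega$ the inner product of the uniform law, and let $H_b=p_b^{1/2}L_bp_b^{-1/2}$. The first relation in \eqref{eq:cond} gives a linear bijection between real vectors $c_b$ and symmetric matrices $H_b$ that annihilate $\sqrt{p_b}$. After the same conjugation, the generator of $(A,\omega)$ becomes
\begin{align*}
H=\begin{pmatrix}H_++p_+-I&\frac{\sqrt3}4I\\[2pt] \frac{\sqrt3}4I&H_-+p_--I\end{pmatrix}.
\end{align*}
With $\psi=(\sqrt{p_+},\sqrt{p_-})$, the recorded law is given by the numbers $\langle\psi,g_0e^{t_1H}g_1\cdots e^{t_nH}g_n\psi\rangle$, where the $g_i$ are functions of $(b,y)$.

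Let $O$ be the rotation through a small angle $\varepsilon$ in the plane spanned by $v_\pm=z\one\{s=\pm1,y=1\}$. It fixes every function of $(s,y)$, and it commutes with multiplication by functions of $y$. Given positive rates $\lambda$, put
\begin{align*}
H'_b=O(H_b+p_b)O^{\top}-p_b .
\end{align*}
This matrix is symmetric, annihilates $\sqrt{p_b}$, and has the same trace as $H_b$. By Lemma \ref{lem:onto}, the pair $(H_+',H_-')$ comes from rates $\lambda'$ that tend to $\lambda$ as $\varepsilon\to0$. These rates are positive for small $\varepsilon$. The off-diagonal blocks of $H$ are multiples of the identity, so $H'$ is the conjugate of $H$ by $O\oplus O$. Thus the recorded laws agree.

Under the intervention $A=1$, the mean outcome is $\langle f_1,e^{tH_+}f_2\rangle$, where $f_1=1/\sqrt{p_+}$ and $f_2=y\sqrt{p_+}$. Since $O$ fixes $f_1$ and $f_2$, the mean in the second sampler is $\langle f_1,e^{t(H_++\Delta)}f_2\rangle$, where $\Delta=p_+-O^\top p_+O$. The symmetric matrix $\Delta$ annihilates $f_1$ and $f_2$. Hence the third derivatives of the two means at $t=0$ differ by
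\begin{align*}
\langle H_+f_1,\Delta H_+f_2\rangle=\varepsilon\langle H_+f_1,\Delta_1H_+f_2\rangle+o(\varepsilon),
\end{align*}
where $\Delta_1$ is a non-zero multiple of $v_+v_-^\top+v_-v_+^\top$.

The coefficient of $\varepsilon$ is a polynomial in $\lambda$. The vectors $\sqrt{p_+},f_1,f_2$ are linearly independent and orthogonal to $v_\pm$, so some symmetric matrix maps them to $0,v_+,v_-$, respectively. By Lemma \ref{lem:onto}, this matrix equals $H_+$ for some real $\lambda$, and at this $\lambda$ the polynomial is non-zero. It is therefore non-zero at some positive $\lambda$. Choosing that $\lambda$, and then a small $\varepsilon>0$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:splice}}

The spliced recording is a function of the trace of the sampler on $\{A=a\}$; see \citet{BL} for trace processes. We relate it to the intervened sampler by comparing Dirichlet forms, in the spirit of \citet{DS}.

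Write $\one_a=\one\{A=a\}$, and work in $L^2(\mu)$. Define
\begin{align*}
\cE(f,g)=-\mu(fLg),\qquad
\cE_a(f,g)=\sum_{i\neq A}\lambda_i\,\mu\big(\one_a(f-G_if)(g-G_ig)\big),\qquad
\cE_r=\cE-\cE_a .
\end{align*}
All three forms are symmetric and positive semidefinite. We abbreviate $\cE(f,f)$ to $\cE(f)$, and put $K=1/\delta-1$.

\begin{lemma}\label{lem:comp}
If $u$ is a function of $W$ alone, then $\cE_r(u)\leq K\cE_a(u)$.
\end{lemma}

\begin{proof}
The updates of $A$ do not contribute to $\cE(u)$. For $i\neq A$, let $g$ be the function $G_iu$ evaluated at $A=a$. It depends on neither $A$ nor $X_i$. Since $G_i$ is an orthogonal projection, and by overlap,
\begin{align*}
\mu\big((u-G_iu)^2\big)\leq\mu\big((u-g)^2\big)\leq\delta^{-1}\mu\big(\one_a(u-g)^2\big)=\delta^{-1}\mu\big(\one_a(u-G_iu)^2\big).
\end{align*}
Multiplying by $\lambda_i$ and summing gives $\cE(u)\leq\delta^{-1}\cE_a(u)$.
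\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:splice}]
We have $\one_a-hL\geq\one_a+h(I-G_A)$ as quadratic forms. The right side is bounded below by a positive constant, because overlap gives
\begin{align*}
\delta\,\mu\big((G_Af)^2\big)\leq\mu\big(\one_a(G_Af)^2\big)\leq2\mu(\one_af^2)+2\mu\big((f-G_Af)^2\big).
\end{align*}
Thus $R_h=(\one_a-hL)^{-1}$ is bounded, self-adjoint and positive. Put
\begin{align*}
v=R_h(\one_ay),\qquad \ell=R_h1 .
\end{align*}
The time $T$ is the lifetime of the sampler when it is killed at rate $\one_a/h$. Hence $v$ and $\ell$ are the conditional expectations of $Y_T$ and $T/h$ given the initial state. Since $\frac d{dh}R_h=R_hLR_h$, we obtain
\begin{align}\label{eq:S}
S_A(h)=h\cE(\ell),\qquad S_Y(h)=h\cE(v),\qquad\check\theta(h)=\mu(v)=\mu(\one_a\ell y).
\end{align}

Let $L_a$ be the generator of $W$ under $\doa$, and let $u=(I-hL_a)^{-1}y$. This is a function of $W$ alone, and $\theta(h)=\mu(u)$. For every $f\in L^2(\mu)$, the definitions of $u$, $v$ and $\ell$ give
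\begin{align}
\mu\big(\one_a(u-y)f\big)+h\cE_a(u,f)&=0,\label{eq:u}\\
\mu\big(\one_a(v-y)f\big)+h\cE(v,f)&=0,\label{eq:v}\\
\mu(\one_a\ell f)+h\cE(\ell,f)&=\mu(f).\label{eq:l}
\end{align}
Taking $f=u$ in \eqref{eq:l} and $f=\ell$ in \eqref{eq:u}, we find an exact formula for the bias:
\begin{align}\label{eq:bias}
\theta(h)-\check\theta(h)=\mu\big(\one_a\ell(u-y)\big)+h\cE(\ell,u)=h\cE_r(\ell,u).
\end{align}

We next bound the energy of $u$ by that of $v$. Subtracting \eqref{eq:v} from \eqref{eq:u}, with $f=u-v$, gives $\cE_a(u,u-v)\leq\cE(v,u-v)$. By Lemma \ref{lem:comp} and the Cauchy--Schwarz inequality,
\begin{align*}
\cE_a(u)\leq2\cE_a(u,v)+\cE_r(u,v)\leq\sqrt{\cE_a(u)}\Big(2\sqrt{\cE_a(v)}+\sqrt{K\cE_r(v)}\Big)\leq\sqrt{(4+K)\,\cE_a(u)\,\cE(v)}.
\end{align*}
Hence $\cE_r(u)\leq K(4+K)\cE(v)\leq(2/\delta)^2\cE(v)$. Applying the Cauchy--Schwarz inequality to \eqref{eq:bias}, and using $\cE_r(\ell)\leq\cE(\ell)$ and \eqref{eq:S}, proves \eqref{eq:point}.

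For \eqref{eq:total}, let $p=\mu(A=a\cd W)$. The equation $(\one_a+I-G_A)f=1$ is solved by $f=(2-\one_a)/p$. Since inversion reverses the order of positive operators,
\begin{align*}
\int_1^\infty S_A(h)\frac{dh}h\leq\mu(R_11)\leq\mu\big((2-\one_a)/p\big)\leq\frac2\delta .
\end{align*}
Since $R_h\one_a=1$, replacing $y$ by $y-1/2$ does not change $\cE(v)$. After this replacement, $\E[\one_aY_0Y_T]=\mu(\one_ay\,R_h(\one_ay))$ lies in $[0,1/4]$. Therefore $\int_1^\infty S_Y(h)\,dh/h\leq1/4$, and the Cauchy--Schwarz inequality gives \eqref{eq:total}.

Finally, the positive operators $R_h$ decrease in $h$, and so converge strongly. The same holds for $(I-hL_a)^{-1}$ on $L^2(\mu(\cdot\cd A=a))$, where $u\mapsto\mu(u)$ is a bounded functional by overlap. Thus $\check\theta(h)$ and $\theta(h)$ both converge as $h\to\infty$, and \eqref{eq:total} forces their limits to be equal.
\end{proof}

\begin{thebibliography}{99}
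\small

\bibitem[Abbring and van den Berg(2003)]{AvdB}
J.~H. Abbring and G.~J. van den Berg. The nonparametric identification of treatment effects in duration models. \emph{Econometrica}, 71:1491--1517, 2003.

\bibitem[Alvarez and Ferrando(2026)]{AF}
A.~Alvarez and S.~E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

\bibitem[Baldovin et~al.(2020)]{BCV}
M.~Baldovin, F.~Cecconi, and A.~Vulpiani. Understanding causation via correlations and linear response theory. \emph{Physical Review Research}, 2:043436, 2020.

\bibitem[Basu et~al.(2015)]{BKLM}
U.~Basu, M.~Kr\"uger, A.~Lazarescu, and C.~Maes. Frenetic aspects of second order response. \emph{Physical Chemistry Chemical Physics}, 17:6653--6666, 2015.

\bibitem[Beltr\'an and Landim(2010)]{BL}
J.~Beltr\'an and C.~Landim. Tunneling and metastability of continuous time Markov chains. \emph{Journal of Statistical Physics}, 140:1065--1114, 2010.

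\bibitem[Boeken and Mooij(2026)]{BM}
P.~Boeken and J.~M. Mooij. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140, 2026.

\bibitem[Cai and Low(2011)]{CL}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem[Chernozhukov et~al.(2013)]{CFHN}
V.~Chernozhukov, I.~Fern\'andez-Val, J.~Hahn, and W.~Newey. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81:535--580, 2013.

\bibitem[Diaconis and Saloff-Coste(1993)]{DS}
P.~Diaconis and L.~Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Annals of Applied Probability}, 3:696--730, 1993.

\bibitem[Engel and Schneider(1973)]{ES}
G.~M. Engel and H.~Schneider. Cyclic and diagonal products on a matrix. \emph{Linear Algebra and its Applications}, 7:301--335, 1973.

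\bibitem[Engel and Nagel(2000)]{EN}
K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem[Honor\'e(1993)]{Hon}
B.~E. Honor\'e. Identification results for duration models with multiple spells. \emph{Review of Economic Studies}, 60:241--246, 1993.

\bibitem[Hu and Shum(2012)]{HS}
Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171:32--44, 2012.

\bibitem[Kienker(1989)]{Kie}
P.~Kienker. Equivalence of aggregated Markov models of ion-channel gating. \emph{Proceedings of the Royal Society of London B}, 236:269--309, 1989.

\bibitem[Kubo(1966)]{Kubo}
R.~Kubo. The fluctuation-dissipation theorem. \emph{Reports on Progress in Physics}, 29:255--284, 1966.

\bibitem[Lauritzen and Richardson(2002)]{LR}
S.~L. Lauritzen and T.~S. Richardson. Chain graph models and their causal interpretations. \emph{Journal of the Royal Statistical Society B}, 64:321--348, 2002.

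\bibitem[Lepski et~al.(1999)]{LNS}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Miao et~al.(2018)]{MGT}
W.~Miao, Z.~Geng, and E.~J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem[R{\o}ysland(2011)]{Roy}
K.~R{\o}ysland. A martingale approach to continuous-time marginal structural models. \emph{Bernoulli}, 17:895--915, 2011.

\bibitem[Shalizi and Thomas(2011)]{ST}
C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods and Research}, 40:211--239, 2011.

\bibitem[Sherman and Shpitser(2018)]{SS}
E.~Sherman and I.~Shpitser. Identification and estimation of causal effects from dependent data. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

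\bibitem[Tan(2023)]{Tan}
Z.~Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

\bibitem[Teh et~al.(2026)]{TSS}
K.~Z. Teh, K.~Sadeghi, and T.~Soo. Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859, 2026.

\bibitem[Tennenholtz et~al.(2020)]{TSM}
G.~Tennenholtz, U.~Shalit, and S.~Mannor. Off-policy evaluation in partially observable environments. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2020.

\bibitem[Ying et~al.(2023)]{YMST}
A.~Ying, W.~Miao, X.~Shi, and E.~J. Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. \emph{Journal of the Royal Statistical Society B}, 85:684--704, 2023.

\end{thebibliography}

\end{document}
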